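\documentclass{amsart}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}
\title[Sides of the PID stability polygon]{The Number of Sides of the PID Stability Polygon for Stable Time-Delay Plants with Real Time Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a fixed proportional gain, the integral and derivative gains that stabilize a time-delay plant are delimited by an infinite family of straight lines. For first-order plants the stability region has at most four sides, and for plants of relative degree at least two the sides are known to be finitely many. In this note they are counted, for stable plants with real time constants and relative degree at least two. For plants without zeros, the largest number of sides lies between $\sqrt{\rho/(24\pi)}$ and $\sqrt{\rho/(2\pi)}$, up to an absolute additive constant, where $\rho$ is an explicit ratio of delay to lag. The order of the plant is arbitrary and the upper bound is sharp. For large $\rho$ the sides are also identified, for every admissible proportional gain, with a bounded number of exceptions. For plants with $m$ zeros and fixed time constants, the number of sides is $O(L^{(m+1)/(m+2)})$ as the delay $L$ grows, and this exponent is attained for every $m$.
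\end{abstract}

\maketitle

\section{Introduction}

A unity-feedback loop is formed by the controller $K_p+K_i/s+K_ds$ and the plant
\begin{equation}\label{plant}
P(s)=K\,\frac{P_n(s)}{P_d(s)}\,e^{-Ls}
=K\,\frac{\prod_{r=1}^{m}(1+Z_rs)}{\prod_{r=1}^{n}(1+T_rs)}\,e^{-Ls}.
\end{equation}
It is assumed throughout that $K\neq0$, $L>0$, $T_1\ge\dots\ge T_n>0$, the $Z_r$ are real and nonzero, and $m\le n-2$. For a fixed $K_p$, closed-loop poles can cross the imaginary axis only at a sequence of \emph{singular frequencies}, and each of these yields a straight line in the $(K_i,K_d)$-plane. The question studied here is how many of these lines are actually sides of the stability region.

For first-order plants, Silva, Datta and Bhattacharyya \cite{SDB} proved that the region has three or four sides. Second-order plants were treated graphically in \cite{Wang}, and it is stated in \cite{FLK} that their region is a triangle or a trapezoid. Plants of arbitrary order were considered in \cite{XDB} and by Martelli \cite{Mar}, who represents the region as an intersection of finitely many triangles, without estimating their number. Hohenbichler \cite{Hoh} showed that finitely many lines suffice for retarded loops, whereas neutral loops may require infinitely many. Bajcinca \cite[Sections VII-B and VIII]{Baj} gives rules of thumb for the range of the relevant singular frequencies and leaves its determination open. Beyond the first order, no estimate of the number of sides in terms of the plant parameters seems to be available.

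Section 2 collects the notation and the known description of the region. In Section 3 plants without zeros are considered. With
\begin{equation}\label{rho}
\alpha=\Big(\sum_rT_r^2\Big)^{1/2},\quad
\beta=\Big(\sum_{r<p}T_r^2T_p^2\Big)^{1/2},\quad
\Lambda=L+\sum_{r\ge2}T_r,\quad
\rho=\frac{\Lambda\alpha}{\beta},
\end{equation}
the largest number of sides is shown to be of order $\sqrt\rho$, uniformly in $n$. For large $\rho$ the relevant frequencies are shown to fill a band, which is computed from the first two singular frequencies. Thus the number of sides is unbounded already for $n=2$, and the statement of \cite{FLK} cannot hold in general; a heptagon is given as an example. In Section 4 it is proved that $m$ zeros can raise the exponent of growth in $L$ from $1/2$ to $(m+1)/(m+2)$, and no further. Section 5 contains the conclusions.

\section{Preliminaries}

Put $h=KK_p$, $h_i=KK_i$, $h_d=KK_d$ and $c=1-h^2$. The characteristic function
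\begin{equation*}
\Delta(s)=sP_d(s)e^{Ls}+(h_i+hs+h_ds^2)P_n(s)
\end{equation*}
is of retarded type. Hence, when the gains vary, the number of its zeros in the right half-plane can change only through a crossing of the imaginary axis. Denote by $S_h$ the set of pairs $(h_i,h_d)$ for which $\Delta$ has no zero in the closed right half-plane. Set
\begin{gather*}
f(s)=e^{Ls}P_d(s)/P_n(s),\qquad f(jy)=M(y)e^{j\phi(y)},\qquad M>0,\quad\phi(0)=0,\\
A(x)=\frac{A_d(x)}{A_n(x)}=\frac{\prod(1+T_r^2x)}{\prod(1+Z_r^2x)},\qquad \ell(x)=h_i-h_dx .
\end{gather*}
The variable $x$ stands for $y^2$, so that $A=M^2$. The real and imaginary parts of $H=\Delta/P_n$ at $s=jy$ are
\begin{equation*}
F(y)=\ell(y^2)-yM\sin\phi,\qquad G(y)=y\,(h+M\cos\phi).
\end{equation*}
The singular frequencies are the roots $0=y_0<y_1<y_2<\cdots$ of $G$. Put $x_k=y_k^2$ and $v_k=M(y_k)\sin\phi(y_k)$; then $v_k^2=A(x_k)-h^2$ for $k\ge1$. Denote by $\Gamma_k$ the line $F(y_k)=0$ of the $(h_i,h_d)$-plane.

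The next lemma is the usual consequence of Pontryagin's theory \cite{Pon}, as used in \cite{SDB,Mar}. A proof of the form needed here is given in Appendix A.

\begin{lemma}\label{polygon}
Let $L>2\sum|Z_r|$ and $S_h\ne\emptyset$. At every point of $S_h$,
\begin{equation}\label{speed}
\frac{d}{dy}\arg H(jy)\ge\frac L2-\sum|Z_r| .
\end{equation}
Moreover $h>-1$, the roots of $G$ are simple, and $S_h$ is the set defined by
\begin{equation}\label{ineq}
(-1)^kF(y_k)=(-1)^k\big(\ell(x_k)-y_kv_k\big)>0,\qquad k=0,1,2,\dots
\end{equation}
It is a bounded convex polygon, and every bounded set meets only finitely many $\Gamma_k$.
\end{lemma}

The index $k$ is called \emph{relevant} if $\Gamma_k$ contains a side of $S_h$. Since the lines are distinct, this happens exactly when some point of $\Gamma_k$ satisfies all the other inequalities \eqref{ineq}. Denote by $N(h)$ the number of relevant indices and by $N_{\max}$ its supremum over all $h$ with $S_h\neq\emptyset$.

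\begin{lemma}\label{nonempty}
If $h\ge0$ and $M(y)>h$ whenever $f(jy)$ is real and negative, then $(h_i,0)\in S_h$ for all small $h_i>0$.
\end{lemma}

\begin{proof}
The function $P_de^{Ls}+tP_n$ has no imaginary zero for $0\le t\le h$. It is stable for $t=0$, hence for $t=h$. For $h_i=h_d=0$ the only other zero of $\Delta$ is $s=0$, and it moves to $-h_i/(1+h)+o(h_i)$.
\end{proof}

Three further functions will be used:
\begin{equation*}
\psi=\sqrt{x(A-h^2)},\qquad W=x(A-h^2)-\ell^2,\qquad R=xA'-A+1 .
\end{equation*}
The first appears in \cite[(2.23)]{Mar}. The second is the classical magnitude function of delay systems \cite{WM}; it vanishes at $x_k$ for every point of $\Gamma_k$. Finally, $A[z_1,z_2,z_3]$ denotes a second divided difference, with repeated arguments allowed. It is an average of $A''/2$ over the interval spanned by the arguments, and $R(x)=x^2A[0,x,x]$.

\section{Plants without zeros}

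In this section $m=0$ and $n\ge2$, so Lemma \ref{polygon} applies for every $L>0$. A constant is called \emph{absolute} if it does not depend on $n$, $T_r$, $L$ or $h$.

\begin{theorem}\label{main}
There is an absolute constant $C$ such that every plant \eqref{plant} without zeros satisfies
\begin{equation}\label{bounds}
\sqrt{\frac{\rho}{24\pi}}-C\le N_{\max}\le\sqrt{\frac{\rho}{2\pi}}+C .
\end{equation}
For any fixed $T_1,\dots,T_n$, one has $N(1)\ge\sqrt{\rho/(2\pi)}-C$ for all sufficiently large $L$.
\end{theorem}

This will follow from a description of the sides for each $h$. Define
\begin{gather*}
Y_p^{\pm}=\sqrt{|v_p\pm\alpha y_p|/\beta}\quad(p=1,2),\qquad
Y_0=\big(\max(c,0)/\beta^2\big)^{1/4},\\
Y_+=Y_1^+,\qquad
Y_-=\begin{cases}Y_1^-&\text{if }h\le1,\\ Y_2^+&\text{if }h>1,\end{cases}
\qquad \Omega(y)=\big(R(y^2)/\beta^2\big)^{1/4}.
\end{gather*}
The function $\Omega$ is an increasing change of the frequency scale, and $\Omega(y)=y$ if $n=2$.

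\begin{theorem}\label{band}
There are absolute constants $\rho_0$ and $C$ such that the following statements hold whenever $m=0$, $\rho\ge\rho_0$ and $S_h\neq\emptyset$.
\begin{enumerate}
\item[(a)] Every relevant index satisfies $y_k\le Y_++C/\Lambda$.
\item[(b)] With at most $C$ exceptions, $k$ is relevant if and only if
\begin{equation}\label{bands}
\begin{aligned}
Y_-&\le\Omega(y_k)\le Y_0&&\text{for odd }k,\\
\max(Y_-,Y_0)&\le\Omega(y_k)\le Y_+&&\text{for even }k.
\end{aligned}
\end{equation}
\item[(c)] $\big|N(h)-\Lambda(Y_+-Y_-)/(2\pi)\big|\le C$.
\end{enumerate}
\end{theorem}

Both theorems are invariant under a change of the time unit, so in the proofs $\Lambda=1$. Then
\begin{equation}\label{phase}
\phi(y)=\phi_0(y)+\arctan T_1y,\qquad \phi_0(y)=Ly+\sum_{r\ge2}\arctan T_ry,
\end{equation}
with $0<\phi_0'\le1$. The function $\phi$ is increasing and concave, and $M$ is increasing. In the next three lemmas $S_h\ne\emptyset$ and $\rho$ is arbitrary.

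\begin{lemma}\label{nodes}
For $k\ge2$ one has $(k-1)\pi<\phi(y_k)<k\pi$. Moreover $\phi(y_1)<3\pi/2$, and $\phi(y_1)<\pi$ if $h\le1$.
\end{lemma}

\begin{proof}
Take a point of $S_h$. The function $H(s)/((1+s)f(s))$ has neither zeros nor poles in the closed right half-plane, tends there to $1$ at infinity, and is positive for real $s\ge0$. Hence $\arg H(jy)-\phi(y)\to\pi/2$, where $\arg H(0)=0$. By \eqref{speed}, $\arg H(jy_k)=k\pi$. Therefore $\phi(y_k)<k\pi$ for all large $k$.

The derivative of $M\cos\phi$ is $-\operatorname{Im}f'(jy)$. By Rolle's theorem all zeros of $f'=e^{Ls}(LP_d+P_d')$ are negative, so $\arg f'(jy)$ increases from $0$. Let $\eta_k$ be the point where it equals $k\pi$. The ratio $f'/f=L+\sum T_r/(1+jT_ry)$ has argument in $(-\pi/2,0)$ for $y>0$, so
\begin{equation*}
k\pi<\phi(\eta_k)<k\pi+\pi/2\qquad(k\ge1).
\end{equation*}
Each interval $(\eta_{k-1},\eta_k]$ contains at most one root of $G$, and $y_k<\eta_k$ for all large $k$. It follows that $y_k\in(\eta_{k-1},\eta_k]$ for every $k\ge1$.

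The same interval contains the point $\zeta_k$ where $\phi=k\pi$. For $k\ge2$ one has $M(\zeta_k)>M(y_1)\ge|h|$, and for $-1<h\le1$ also $M(\zeta_1)>|h|$. In these cases $G(\zeta_k)$ has the sign $(-1)^k$, whence $y_k<\zeta_k$.
\end{proof}

The function $\psi$ is positive and increasing for $x>x_1$. By Lemma \ref{nodes}, the inequalities \eqref{ineq} with $k\ge2$ become
\begin{equation}\label{regular}
(-1)^{k+1}\ell(x_k)<\psi(x_k).
\end{equation}
For $k=1$, \eqref{ineq} implies \eqref{regular}.

\begin{lemma}\label{coarse}
Every relevant index satisfies $k\le C/T_2$, with $C$ absolute.
\end{lemma}

\begin{proof}
By Lemma \ref{nodes} and \eqref{phase}, $y_r\ge(r-3/2)\pi$. Since $T_2<1$, there is an index $r$ of the same parity as $k$ with $r\ge4$, $T_2y_r\ge1$ and $r=O(1/T_2)$. The concavity of $\phi$ gives $y_r\ge2y_1$.

Suppose that $k>r$, and put $\lambda=(-1)^{k+1}\ell$ at a point of the side. Then $\lambda(x_k)=\psi(x_k)$ and $\lambda(x_r)\le\psi(x_r)$. Also $\lambda(z)\ge-\psi(x_1)$, with $z=0$ for odd $k$ and $z=x_1$ for even $k$. Since $\lambda$ is affine,
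\begin{equation*}
\psi(x_r)\ge\frac{x_r-z}{x_k-z}\,\psi(x_k)-\psi(x_1)\ge\frac{x_r}{2x_k}\,\psi(x_k)-\psi(x_r).
\end{equation*}
Using this inequality and $T_1y_r\ge T_2y_r\ge1$, one obtains
\begin{equation*}
\Big(\frac{x_k}{2x_r}\Big)^2\le\frac{A(x_k)}{A(x_r)}\le\frac{A(x_k)-h^2}{A(x_r)-h^2}\le16\,\frac{x_k}{x_r}.
\end{equation*}
Thus $y_k\le8y_r$, and $(k-1)\pi<\phi(y_k)\le8\phi(y_r)<8r\pi$.
\end{proof}

The next lemma reduces the infinitely many inequalities \eqref{ineq} to the first three. Denote by $\mathcal T$ the open triangle defined by those with $k=0,1,2$. The \emph{chord} of $\psi$ at $x_a\le x_b$ is the affine function that agrees with $\psi$ at these two points; it is the tangent if $x_a=x_b$.

\begin{lemma}\label{chord}
Let $k\ge4$.
\begin{enumerate}
\item[(a)] At an interior point of a side lying on $\Gamma_k$, the function $W$ has three positive zeros $\xi<x_a\le x_b$, counted with multiplicity, where $\xi<x_2$ and $x_{k-2}<x_a\le x_b<x_{k+2}$. Moreover $(-1)^{k+1}\ell$ is the chord of $\psi$ at $x_a,x_b$.
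\item[(b)] If $(-1)^{k+1}\ell$ is the tangent of $\psi$ at $x_k$ and $(h_i,h_d)\in\mathcal T$, then $k$ is relevant.
\end{enumerate}
\end{lemma}

\begin{proof}
In both cases the point lies in $\mathcal T\cap\Gamma_k$. If $W\le0$ held throughout $[x_1,x_2]$, then either $\ell\ge\psi$ or $\ell\le-\psi$ would hold throughout this interval, against \eqref{regular} for the index $1$ or $2$. So $W(x^*)>0$ for some $x^*\in[x_1,x_2]$.

Now $W(0)<0$, $W(x_k)=0$ and $W(+\infty)=+\infty$, while $W'''=(xA)'''>0$ for $x\ge0$. Hence $W$ has exactly three positive zeros $\xi<x^*<x_a\le x_b$, and $x_k$ is one of the last two. On $[x_a,x_b]$ one has $|\ell|\ge\psi>0$, and therefore $(-1)^{k+1}\ell\ge\psi$.

In case (a), \eqref{regular} excludes $x_{k\pm2}$ from $[x_a,x_b]$, and the assertion follows. In case (b), $x_a=x_b=x_k$, so $|\ell(x_r)|<\psi(x_r)$ for every $r\ge3$ other than $k$. Thus all the other inequalities \eqref{ineq} hold.
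\end{proof}

\begin{proof}[Proof of Theorem \ref{band}]
Put $\tau=1/\rho=\beta/\alpha$. All implied constants are absolute, and $\tau$ is taken smaller than a suitable absolute constant.

\emph{Step 1: estimates independent of the order.}
Let $\varepsilon^2=\sum_{r\ge2}T_r^2$. From $\beta^2=T_1^2\varepsilon^2+\frac12(\varepsilon^4-\sum_{r\ge2}T_r^4)$ one obtains, for every value of $\rho$,
\begin{equation}\label{eps}
\tau\le\varepsilon\le\sqrt2\,\tau,\qquad \tau^2\le T_2,\qquad (1+\alpha)/\beta\le2/\tau^2 .
\end{equation}
The last two inequalities use $\sum_{r\ge2}T_r<1$ and $\varepsilon\le\min(1,\alpha)$.

Write $A=1+\alpha^2x+\beta^2x^2+\sum_{p\ge1}a_px^{p+2}$. Separating the two smallest indices in each product of $p+2$ factors $T_r^2$ gives $0\le a_p\le\beta^2\varepsilon^{2p}/p!$. Also
\begin{equation*}
\Omega(y)=y\Big(1+\sum_{p\ge1}(p+1)a_py^{2p}/\beta^2\Big)^{1/4}\ge y .
\end{equation*}
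Consequently, for $y=O(1/\tau)$,
\begin{equation}\label{est}
2\beta^2\le A''=O(\beta^2),\qquad A'''=O(\beta^2\tau^2),\qquad 1\le\Omega'=1+O(\tau^2y^2).
\end{equation}
From \eqref{phase},
\begin{equation}\label{slope}
(1+\varepsilon^2y^2)^{-1}\le\phi_0'(y)\le1 .
\end{equation}
Together with Lemma \ref{nodes}, this gives $y_4=O(1)$, $y_2\ge\pi/2$ and $y_4-y_1\ge\pi$, and also
\begin{equation}\label{gap}
y_{k+2}-y_{k-2}=O(1)\qquad\text{whenever }y_{k-2}=O(1/\tau).
\end{equation}
For $x=O(1)$ one has $\sqrt{A(x)}=O(1+\alpha)$. Hence $Y_+=O(1/\tau)$ by \eqref{eps}.

\emph{Step 2: comparison of the thresholds.}
For $p=1,2$,
\begin{equation}\label{vp}
v_p^2-\alpha^2x_p=c+O(\beta^2x_p^2).
\end{equation}
Let first $h\le1$, so that $c\ge0$ and $v_1>0>v_2$. Then $v_p^2\ge c$, $Y_1^-\le Y_1^+$, $Y_2^+\le Y_2^-$ and $(Y_p^+Y_p^-)^2=Y_0^4+O(1)$. It follows that
\begin{equation}\label{low}
Y_1^+,\,Y_2^-\ge Y_0,\qquad Y_1^-,\,Y_2^+\le Y_0+O(1),
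\end{equation}
and $0\le Y_+^2-Y_-^2\le2\rho y_1$.

Let now $h>1$. By \eqref{vp},
\begin{equation*}
\alpha y_p-|v_p|=\frac{h^2-1}{\alpha y_p+|v_p|}+O(\beta).
\end{equation*}
The fraction is positive and is smaller for $p=2$ than for $p=1$. Since $v_2<0$,
\begin{equation}\label{high}
0\le\beta Y_-^2\le\alpha y_1-|v_1|+O(\beta).
\end{equation}
In particular $|v_1|\le\alpha y_1+O(\beta)$. In both cases, therefore,
\begin{equation}\label{width}
-O(1)\le Y_+^2-Y_-^2\le2\rho y_1+O(1).
\end{equation}

\emph{Step 3: the chords that belong to $\mathcal T$.}
Let $k\ge4$ and $\sigma=(-1)^k$, and let $-\sigma\ell$ be the chord of $\psi$ at two points $x_a\le x_b$ of $(x_{k-2},x_{k+2})$. Put $g_a=\psi(x_a)/x_a$ and $g_b=\psi(x_b)/x_b$. Then
\begin{equation}\label{identity}
A(z)-h^2+\sigma(g_a+g_b)\ell(z)+g_ag_bz=D(z),
\end{equation}
where $D(z)=(x_a-z)(x_b-z)A[z,x_a,x_b]$. Indeed, the left side differs from $A$ by an affine function and vanishes at $x_a$ and $x_b$; the case $x_a=x_b$ follows by continuity. Setting $z=0,x_1,x_2$ in \eqref{identity} yields
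\begin{align}
\sigma(g_a+g_b)F(y_0)&=D(0)-c,\label{id0}\\
\sigma(g_a+g_b)F(y_p)&=D(x_p)-(v_p+\sigma g_ay_p)(v_p+\sigma g_by_p),\quad p=1,2.\label{id1}
\end{align}
Assume in addition that
\begin{equation}\label{hyp}
y_k=O(1/\tau),\qquad g_a=\alpha+O(\beta y_k),\qquad g_b=\alpha+O(\beta y_k),
\end{equation}
and write $\Omega=\Omega(y_k)$, so that $1\le y_k\le\Omega=O(y_k)$. For $0\le z\le x_2$, \eqref{est} and \eqref{gap} give
\begin{gather*}
(x_a-z)(x_b-z)=x_k^2\big(1+O(1/y_k)\big),\\
A[z,x_a,x_b]-A[0,x_k,x_k]=O(\beta^2\tau^2y_k)=O(\beta^2/y_k).
\end{gather*}
Thus $D(z)/\beta^2=\Omega^4+O(\Omega^3)$. Let $Y=Y_p^{\pm}$, the sign being that of $\sigma$. The product in \eqref{id1}, divided by $\beta^2$, is $Y^4+O(Y^2\Omega+\Omega^2)$. So the right side of \eqref{id1} equals
\begin{equation*}
\beta^2\big(\Omega^4-Y^4+O(\Omega^3+Y^3)\big).
\end{equation*}
Since $|\Omega^4-Y^4|\ge|\Omega-Y|(\Omega^3+Y^3)$, the number $\sigma F(y_p)$ has the sign of $\Omega-Y$ as soon as $|\Omega-Y|$ exceeds an absolute constant. By \eqref{id0}, the same is true for $p=0$ with $Y=Y_0$; if $c<0$, then $\sigma F(y_0)$ is always positive.

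Up to $O(1)$ in each threshold, membership in $\mathcal T$ therefore means
\begin{equation*}
Y_1^-<\Omega<\min(Y_0,Y_2^-)\quad(k\text{ odd}),\qquad
\max(Y_0,Y_2^+)<\Omega<Y_1^+\quad(k\text{ even}),
\end{equation*}
and odd $k$ is excluded when $h>1$. In view of \eqref{low}, the following has been proved under \eqref{hyp}. If the point belongs to $\mathcal T$, then \eqref{bands} holds up to $O(1)$. If \eqref{bands} holds with a sufficiently large absolute margin, then the point belongs to $\mathcal T$.

\emph{Step 4: necessity.}
Let $k\ge4$ be relevant. Take an interior point of its side and apply Lemma \ref{chord}(a). The inequalities with the indices $0$ and $3$ bound $h_d$ from below, and those with the indices $1$ and $4$ bound it from above. By Step 1 they give $h_d=O(1+\alpha)$. Since $W(\xi)=0$,
\begin{equation*}
h_i/\sqrt\xi\le\sqrt{A(\xi)}+|h_d|\sqrt\xi=O(1+\alpha).
\end{equation*}
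The second divided differences of $W/x$ and of $W$ at $\xi,x_a,x_b$ vanish, that is,
\begin{equation}\label{vieta}
h_i^2=\xi\,x_ax_b\,A[\xi,x_a,x_b],\qquad h_d^2=(xA)[\xi,x_a,x_b].
\end{equation}
The first equation gives $\beta x_a=O(1+\alpha)$. Hence $y_{k+2}=O(1/\tau)$, by \eqref{eps} and \eqref{gap}. Then \eqref{est} and \eqref{vieta} give $h_i=O(\beta x_a)$ and $h_d^2=\alpha^2+O(\beta^2x_k)$, so that
\begin{equation*}
|h_d|=\alpha+O(\beta\tau x_k)=\alpha+O(\beta y_k).
\end{equation*}
Since $g_a=|h_d-h_i/x_a|$ and $g_b=|h_d-h_i/x_b|$, \eqref{hyp} holds. By Step 3, \eqref{bands} holds up to $O(1)$. This also proves (a), because $y_k\le\Omega(y_k)$, $Y_0\le Y_+$ and $y_3=O(1)$.

\emph{Step 5: sufficiency.}
Let $k\ge4$ satisfy \eqref{bands}, and take $x_a=x_b=x_k$. Then $y_k\le Y_+=O(1/\tau)$ and $Y_-=O(y_k)$. If $p$ is the index that defines $Y_-$, then
\begin{equation*}
|v_p^2-\alpha^2x_p|\le\beta Y_-^2\,(\beta Y_-^2+2\alpha y_p),
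\end{equation*}
and \eqref{vp} gives $c=O(\beta^2x_k^2+\alpha\beta x_k)$. Consequently
\begin{equation*}
g_a^2=\alpha^2+c/x_k+O(\beta^2x_k)=\alpha^2+O(\alpha\beta y_k),
\end{equation*}
which implies \eqref{hyp}. If \eqref{bands} holds with the margin required in Step 3, the tangent belongs to $\mathcal T$, and $k$ is relevant by Lemma \ref{chord}(b).

\emph{Step 6: counting.}
By Lemma \ref{nodes}, $\phi_0(y_k)=k\pi+O(1)$. By \eqref{est} and \eqref{slope}, $d\phi_0/d\Omega=1+O(\tau^2\Omega^2)$ for $\Omega=O(1/\tau)$. Hence, for $0\le U\le V=O(1/\tau)$, the number of indices of a given parity with $U\le\Omega(y_k)\le V$ is
\begin{equation*}
\frac{V-U}{2\pi}+O\big(1+\tau^2V^2(V-U)\big)=\frac{V-U}{2\pi}+O\big(1+\tau(V^2-U^2)\big).
\end{equation*}
So only $O(1)$ indices have $\Omega(y_k)$ within $O(1)$ of $Y_-$, $Y_0$ or $Y_+$, and (b) follows from Steps 4 and 5. By \eqref{width}, the error is $O(1)$ on each nonempty interval in \eqref{bands}, and the total length of these intervals is $Y_+-Y_-+O(1)$. This proves (c).
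\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
If $\rho<\rho_0$, then $N_{\max}=O(1)$ by Lemma \ref{coarse} and \eqref{eps}, and \eqref{bounds} holds. Let $\rho\ge\rho_0$. By \eqref{slope}, $y_1=\phi_0(y_1)+O(\tau^2)$.

If $v_1\ge0$, then $\phi(y_1)\le\pi$, and \eqref{width} gives $Y_+^2-Y_-^2\le2\pi\rho+O(1)$. If $v_1<0$, then $h>1$, and \eqref{high} gives $Y_+^2\le\rho y_1+O(1)\le\frac32\pi\rho+O(1)$. In both cases $Y_+-Y_-\le\sqrt{2\pi\rho}+O(1)$. The upper bound follows from Theorem \ref{band}(c).

For the lower bound, note that $M^2\ge1+\alpha^2y^2$. Hence there is a point $y$ with $\pi/2<\phi(y)<\pi$ and $M\sin\phi=\frac{\sqrt3}2\alpha y$. Take $h=-M\cos\phi$ at this point. Then $1<h<M(y)$, so $S_h\ne\emptyset$ by Lemma \ref{nonempty}, and $y=y_1$ by Lemma \ref{nodes}. Moreover $\sin\phi(y_1)\le\sqrt3/2$, so $\phi(y_1)\ge2\pi/3$ and $y_1\ge\pi/6$. By \eqref{high},
\begin{equation*}
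Y_+-Y_-\ge\Big(\sqrt{1+\tfrac{\sqrt3}2}-\sqrt{1-\tfrac{\sqrt3}2}\,\Big)\sqrt{\rho y_1}-O(1)\ge\sqrt{\pi\rho/6}-O(1),
\end{equation*}
because the bracket equals $1$. This gives the lower bound in \eqref{bounds}.

Finally, let $h=1$, which is admissible by Lemma \ref{nonempty}. By \eqref{vp}, $v_1=\alpha y_1+O(\beta)$, so $Y_-=O(1)$ and $Y_+=\sqrt{2\rho y_1}+O(1)$. From $\phi(y_1)=\pi-\arctan v_1$ one obtains $y_1=\pi+O(\alpha)$. In the original time unit this yields
\begin{equation*}
N(1)=\sqrt{\rho/(2\pi)}+O\big(1+\alpha\sqrt\rho/\Lambda\big).
\end{equation*}
For fixed time constants, $\alpha\sqrt\rho/\Lambda\to0$ as $L\to\infty$.
\end{proof}

As an example, take $P(s)=e^{-100s}/(1+s)^2$ and $h=1$, in the original time unit. Here $\psi(x)=x\sqrt{2+x}$ is strictly convex and $\psi(0)=0$. Hence the inequalities with odd $k\ge3$ follow from those with $k=0,1$, and the region is
\begin{equation*}
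h_i>0,\qquad \frac{h_i-\psi(x_1)}{x_1}<h_d<\min_{k=2,4,\dots}\frac{h_i+\psi(x_k)}{x_k}.
\end{equation*}
By convexity, the minimum is attained successively at $k=2,4,\dots$ as $h_i$ increases from $0$. The last relevant index is the one that minimizes the ordinate $(\psi(x_k)+\psi(x_1))/(x_k-x_1)$ of $\Gamma_1\cap\Gamma_k$, and this sequence is unimodal. One finds $y_1=0.03038$, $y_8=0.21864$, $y_{10}=0.28111$ and $y_{12}=0.34359$. The ordinates for $k=8,10,12$ are $1.487$, $1.476$ and $1.478$. So the region is a heptagon, with relevant indices $0,1,2,4,6,8,10$. The threshold $Y_+=0.293$ lies between $y_{10}$ and $y_{12}$.

A small second lag has the same effect as a long delay. Let $n=2$ and $h=0$, keep $T_1$ and $L$ fixed, and let $T_2\to0$. Then $y_1$ has a positive limit and $v_1=M(y_1)$, so both $Y_-$ and $Y_+-Y_-$ grow like $T_2^{-1/2}$. The number of sides tends to infinity, although the limiting first-order plant has at most four. Moreover a long run of redundant lines precedes the relevant band, so a computation cannot be stopped at the first redundant line.

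\section{Plants with zeros}

The square root in Section 3 comes from the inequality $A''>0$. When the plant has zeros, $A''$ may vanish, but only to an order limited by $m$.

\begin{theorem}\label{zeros}
Let $m\ge0$ and $n\ge m+2$.
\begin{enumerate}
\item[(a)] For any fixed positive $T_r$ and real nonzero $Z_r$, one has $N_{\max}=O(L^{(m+1)/(m+2)})$ as $L\to\infty$.
\item[(b)] There are positive $T_1,\dots,T_n$, $Z_1,\dots,Z_m$ and $\kappa$ such that $N(1)\ge\kappa L^{(m+1)/(m+2)}$ for all sufficiently large $L$.
\end{enumerate}
\end{theorem}

\begin{proof}
Here $L$ is large, so that Lemma \ref{polygon} applies and the right side of \eqref{speed} is at least $L/4$. Constants may depend on the $T_r$ and $Z_r$, but not on $L$ or on the gains. Put $\delta=8\pi/L$.

(a) On an interval of positive $y$ where $W(y^2)<0$, one has $H(jy)=(\ell+jhy)(1+w)$ with $|w|<1$. The argument of each factor varies there by at most $\pi$. By \eqref{speed}, such an interval has length at most $\delta$. This holds at the points of $S_h$ and, by continuity, on its closure.

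Fix a point of the closure. Then $W\ge0$ for some $y\in[1,2]$, so $h=O(1)$ and $\ell=O(1)$ there. Also $W\ge0$ for some $y\in[\delta,3\delta]$. At that point $A-h^2=c+O(\delta^2)$, so $\ell=O(\delta\sqrt{|c|}+\delta^2)$. It follows that
\begin{equation}\label{gains}
h_d=O(1),\qquad h_i=O\big(\delta\sqrt{|c|}+\delta^2\big).
\end{equation}

Let the point lie on $\Gamma_k$. Since $W(x_k)=0$ and $A$ grows at least like $x^2$, one has $y_k=O(1)$. Suppose that $y_k\ge C_1\delta$, with a large constant $C_1$. Either $x_k$ is a multiple zero of $W$, or it is an endpoint of an interval where $W<0$. In both cases $(W/x^2)'$ vanishes at some $x=y^2$ with $|y-y_k|\le\delta$. This equation reads
\begin{equation*}
R(x)-c=2h_ih_d-2h_i^2/x ,
\end{equation*}
and \eqref{gains} gives
\begin{equation}\label{rough}
R(x)-c=O\big(\delta\sqrt{|c|}+\delta^2+\delta^2|c|/x\big).
\end{equation}
For $C_1$ large, the bound on the right is at most $|c|/2+O(\delta^2)$. Hence $|c|\le2|R(x)|+O(\delta^2)=O(x)$, and \eqref{rough} becomes
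\begin{equation}\label{level}
R(y^2)-c=O\big(\delta\sqrt{|c|}+\delta^2\big).
\end{equation}

At any point $z\ge0$, the function $A''$ vanishes to order at most $m$. Otherwise, if $\lambda$ is the tangent of $A$ at $z$, the polynomial $A_d-\lambda A_n$ would vanish there to order at least $m+3$. This is impossible, because its derivative of order $m+2$ is $A_d^{(m+2)}>0$.

Now $R'=xA''$ and $R(0)=0$. So, on a fixed interval $[0,y_*]$, the function $\mu(y)=|R(y^2)|^{1/2}$ satisfies $\mu'(y)\ge y^{m+1}/C$. From \eqref{level}, $\mu(y)=\sqrt{|c|}+O(\delta)$. The solutions of \eqref{level} in $[0,y_*]$ therefore lie in an interval of length $O(\delta^{1/(m+2)})$.

The rest of the bounded range of $y$ can be divided into finitely many fixed intervals, on each of which $|dR(y^2)/dy|\ge|y-y^\circ|^m/C$, with $y^\circ$ an endpoint. In each of them the solutions of \eqref{level} lie in an interval of length $O(\delta^{1/(m+1)})$. Including $[0,C_1\delta]$, all relevant frequencies are thus covered by $O(1)$ intervals of length $O(L^{-1/(m+2)})$.

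Finally, $\arg f'(jy)$ has derivative $L+O(1)$. So the critical points of $M\cos\phi$ are at least $\pi/(2L)$ apart. By Rolle's theorem, an interval $I$ contains $O(1+L|I|)$ singular frequencies. This proves (a).

(b) Put $q=m+2$, choose distinct positive $Z_r\ne1$, and set
\begin{equation*}
A_d(x)=(1+x)A_n(x)+x^qQ(x),
\end{equation*}
where $Q$ has degree $n-q$ and positive coefficients. A polynomial with positive coefficients and simple negative zeros keeps these properties when a small positive term of the next degree is added. The coefficients of $Q$ can therefore be chosen, one after another, so that $A_d=\prod_{r=1}^n(1+T_r^2x)$ with $T_r>0$. This defines the plant.

Take $h=1$. Since $A>1$ for $x>0$, Lemma \ref{nonempty} shows that $(h_i,0)\in S_1$ for all small $h_i>0$. Hence $(-1)^{k+1}v_k\ge0$, and \eqref{ineq} takes the form \eqref{regular} for all $k\ge1$. Here
\begin{equation*}
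\psi(x)=x\sqrt{1+x^{q-1}Q/A_n}=x+\tfrac12Q(0)x^q+O(x^{q+1})\qquad(x\to0).
\end{equation*}
So $\psi$ is strictly convex on some interval $[0,x_*]$, and $\psi(x)\ge(1+\theta)x$ for $x\ge x_*$, with some $\theta>0$. Also $\cos\phi(y_1)<0$ and $|\phi(y)|\le2Ly$, so $y_1\ge\pi/(4L)$.

Let $k\ge2$ be even with $y_k\le\kappa_1L^{-1/q}$, and let $-\ell$ be the tangent of $\psi$ at $x_k$. Then $h_i=x_k\psi'(x_k)-\psi(x_k)=O(x_k^q)$ and $h_d=\psi'(x_k)$. For a small fixed $\kappa_1$ and large $L$, it follows that $0<h_i<x_1$ and $1<h_d<1+\theta$.

The inequalities with odd index hold because $\ell(x)<0$ for $x\ge x_1$. Those with positive even index other than $k$ hold by strict convexity on $[0,x_*]$, and by $-\ell(x)<h_dx<\psi(x)$ for $x\ge x_*$. So $k$ is relevant.

Since $M>1$ for $y>0$, the function $1+M\cos\phi$ changes sign whenever $\phi$ runs from one multiple of $\pi$ to the next. The number of the indices just considered is therefore at least a constant times $L^{1-1/q}$.
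\end{proof}

\section{Conclusions}

For stable plants with real time constants and relative degree at least two, the number of sides of the PID stability polygon is not bounded in terms of the order. Without zeros its maximum is governed by the single ratio $\rho$, and for large $\rho$ the first two singular frequencies locate the band of the relevant ones. For these plants, this answers the question of the relevant frequency range raised in \cite{Baj}, up to an absolute number of lines. With $m$ zeros, the largest possible exponent of growth in the delay is $(m+1)/(m+2)$. The absolute constants have not been evaluated, and plants with unstable or complex poles have not been treated.

\appendix
\section{The stability polygon}

Lemma \ref{polygon} is proved as follows. At a point of $S_h$, the function $B(s)=e^{Ls}\Delta(-s)/\Delta(s)$ is analytic and bounded in the closed right half-plane, and has modulus $1$ on the imaginary axis. By the Phragm\'en--Lindel\"of principle, $|B|\le1$ in this half-plane. Hence
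\begin{equation*}
0\ge\operatorname{Re}\frac{B'(jy)}{B(jy)}=L-2\,\frac{d}{dy}\arg\Delta(jy).
\end{equation*}
The derivative of $\arg P_n(jy)$ is at most $\sum|Z_r|$, and \eqref{speed} follows.

Thus $FG'>0$ at every root of $G$. These roots are therefore simple, and the signs of $F(y_k)$ alternate. Moreover $F(0)=\Delta(0)>0$, because $\Delta$ has no zero on $[0,\infty)$ and tends to $+\infty$ there. So $G'(0)=1+h>0$, and \eqref{ineq} holds on $S_h$.

Conversely, the set defined by \eqref{ineq} is convex and contains a stabilizing point, and $\Delta$ has no imaginary zero at any of its points. It therefore coincides with $S_h$. It is bounded, since $\ell(0)$ and $\ell(x_2)$ are bounded below and their convex combination $\ell(x_1)$ is bounded above. Finally, $n-m\ge2$ implies $|v_k|/y_k\to\infty$, so every bounded set meets only finitely many $\Gamma_k$.

\begin{thebibliography}{9}

\bibitem{SDB}
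G.~J. Silva, A.~Datta, and S.~P. Bhattacharyya, ``New results on the synthesis of PID controllers,'' \emph{IEEE Trans. Automat. Contr.}, vol.~47, pp. 241--252, 2002.

\bibitem{Wang}
D.~Wang, ``Further results on the synthesis of PID controllers,'' \emph{IEEE Trans. Automat. Contr.}, vol.~52, pp. 1127--1132, 2007.

\bibitem{FLK}
R.~Farkh, K.~Laabidi, and M.~Ksouri, ``Computation of all stabilizing PID gain for second-order delay system,'' \emph{Math. Probl. Eng.}, vol.~2009, Article ID 212053, 2009.

\bibitem{XDB}
H.~Xu, A.~Datta, and S.~P. Bhattacharyya, ``PID stabilization of LTI plants with time-delay,'' in \emph{Proc. 42nd IEEE Conf. Decision Control}, Maui, HI, 2003.

\bibitem{Mar}
G.~Martelli, ``Stability of PID-controlled linear time-delay feedback systems,'' arXiv:0802.2165, 2008.

\bibitem{Hoh}
N.~Hohenbichler, ``All stabilizing PID controllers for time delay systems,'' \emph{Automatica}, vol.~45, no.~11, pp. 2678--2684, 2009.

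\bibitem{Baj}
N.~Bajcinca, ``Methods for robust PID control,'' arXiv:1303.0425, 2013.

\bibitem{Pon}
L.~S. Pontryagin, ``On the zeros of some elementary transcendental functions,'' \emph{Amer. Math. Soc. Transl.}, Ser.~2, vol.~1, pp. 95--110, 1955.

\bibitem{WM}
K.~Walton and J.~E. Marshall, ``Direct method for TDS stability analysis,'' \emph{IEE Proc. D}, vol.~134, pp. 101--107, 1987.

\end{thebibliography}
\end{document}
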